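\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}{\frac1T\sum_{t=1}^T}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=1mm,leftmargin=*}

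\title{Minimax Regression from Average-Case Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many calls to a learner that minimizes a weighted average of $k$ risks are needed to make all $k$ risks small. For the squared loss, we show that $T$ calls, followed by a fixed pointwise aggregation of the $T$ predictors, bring the largest risk within a factor $(k(T+1))^{2/T}$ of the minimax value. The hypothesis class is arbitrary and the loss may be unbounded. A factor $1+\varepsilon$ therefore costs $(2+o(1))\log k/\log(1+\varepsilon)$ calls, whereas earlier reductions pay either for the range of the risks or for a power of $k$. We prove that the order $\varepsilon^{-1}\log k$ is optimal among all aggregation rules when $k\ge\varepsilon^{-2}$, and that the constant $2$ is optimal among families of rules of VC dimension $k^{o(1)}$. We also find the corresponding sharp law for convex losses on the line, and show that a trimmed mean attains both rates up to constants. As an application, a $(1+\varepsilon)$-minimax estimator and a nearly least favorable prior for any experiment with $k$ parameter values are obtained from $O(\varepsilon^{-1}\log(k/\varepsilon))$ Bayes estimators.
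\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Minimax estimation, group distributional robustness, oracle complexity, boosting, robust aggregation

\section{Introduction}

Most learning algorithms are designed to minimize an average. Given $k$ data distributions with risks $R_1,\dots,R_k$, a class $\HH$ of predictors, and a probability vector $\pi$, they solve
\begin{equation}\label{eq:avg}
\text{Average-case learning:}\qquad \min_{h\in\HH}\ \sum_{i=1}^k\pi(i)R_i(h).
\end{equation}
Weighted least squares and the computation of a posterior mean are both of this form. A good average may, however, hide a very large risk on a subpopulation or at a particular parameter value. Protection against this is the purpose of
\begin{equation}\label{eq:minimax}
\text{Minimax learning:}\qquad \OPT\coloneqq\inf_{h\in\HH}\ \max_{i\le k}R_i(h).
\end{equation}
The usual approach to \eqref{eq:minimax} is to solve \eqref{eq:avg} for a sequence of weight vectors and combine the answers. It goes back to the iterative computation of least favorable priors \cite{nelson,kempthorne}, and it underlies current methods for robust and fair learning \cite{chen,diana} and for computing minimax estimators \cite{gupta,aradillas,montiel}. Every call retrains a model, so the number of calls is the quantity of interest. Since $\OPT$ is often far below the range of the loss, for instance of order $1/n$ with $n$ observations, we ask for a worst-case risk of at most $(1+\varepsilon)\OPT$.

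\medskip\noindent\textbf{Reductions that depend on the width.}
Suppose that all risks of all returned predictors are at most $\rho\cdot\OPT$. The number $\rho$ is called the \emph{width}. Multiplicative weights then needs $O(\rho\,\varepsilon^{-2}\log k)$ calls \cite{pst}, and the additive guarantees of order $T^{-1/2}$ in \cite{chen,diana,gupta,aradillas} likewise depend on the scale of the risks. Under strong convexity and smoothness assumptions, Frank--Wolfe steps on $\pi$ reach additive error $\delta$ in $O(C/\delta)$ calls \cite{clarkson,sheriff}, but the curvature constant $C$ is not controlled by $\OPT$. Klein and Young \cite{klein} showed that methods which output a convex combination of the answers must pay either for the width or for a power of $k$.

\medskip\noindent\textbf{Reductions that do not.}
Price-directive decomposition removes the width at the cost of $\widetilde O(k\varepsilon^{-2})$ calls \cite{gk}. For linear classes, width reduction gives $\widetilde O(k^{1/3})\,\mathrm{poly}(1/\varepsilon)$ linear system solves \cite{christiano,ene}, and $k$ can be replaced by the number of features when that is smaller \cite{manoj}. When the distributions are point masses, boosting the median \cite{kegl} together with Markov's inequality needs only $O(\log k)$ calls, but this argument does not give a factor below $2$.

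Each of these guarantees thus loses the width, a power of $k$, or a constant factor in the risk. To our knowledge it has remained open whether all three losses can be avoided, and what the optimal number of calls is. We answer both questions.

\medskip\noindent\textbf{Aggregation as a robust decision.}
When the risks are unbounded, a few rounds can ruin the average risk of a group. We therefore let each group have its own average. Our choice of weights ensures that, for every group, \emph{some} nearly uniform reweighting of the $T$ rounds has risk at most $\OPT$. At prediction time neither the group nor its reweighting is known. We show that a single prediction competes with all nearly uniform reweightings and all labels at once. This prediction is a nonlinear function of the $T$ answers, so the lower bound of \cite{klein} does not apply.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
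\item \textbf{A width-free reduction.} For the squared loss in a Hilbert space, $T$ calls give the factor $K^{2/T}$, where $K=k(T+1)$. For every nonnegative convex loss on the line they give the factor $1/(1-\sqrt{1-K^{-2/T}})$ (Theorem~\ref{thm:main}). The reweighting algorithm has no parameters and accepts approximate oracles.

\item \textbf{Matching lower bounds.} Both formulas become lower bounds when $K$ is replaced by $k/\mathrm{poly}(T,D,\log k)$, where $D$ is the VC dimension of the admissible aggregation rules (Theorem~\ref{thm:sharp}). This determines the number of calls including its leading constant (Corollary~\ref{cor:complexity}). For the squared loss, the order $\varepsilon^{-1}\log k$ is optimal with no restriction on the aggregation rule (Theorem~\ref{thm:cover}).

\item \textbf{A simple aggregator.} A trimmed mean achieves the same orders, and extends them to every power $p\ge1$ of every norm (Theorem~\ref{thm:trim}).

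\item \textbf{Minimax estimation.} The reduction yields a nearly minimax estimator together with a prior that certifies it. In smooth parametric models the number of Bayes estimators is logarithmic in the sample size (Corollary~\ref{cor:bayes}).
\end{enumerate}

Section~\ref{sec:model} fixes the oracle model. Section~\ref{sec:alg} describes how the weights are chosen, and Section~\ref{sec:agg} how the answers are combined. The lower bounds are in Section~\ref{sec:lower} and the application to estimation is in Section~\ref{sec:bayes}. All proofs are collected in Section~\ref{sec:proofs}.

\medskip\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\Delta^n$ for the probability simplex in $\R^n$. Logarithms are natural unless a base is shown. Throughout, $k\ge2$.

\section{Average-Case Oracles and Reductions}\label{sec:model}

An \emph{instance} consists of distributions $P_1,\dots,P_k$ of a pair $(X,Y)$, called groups, and a class $\HH$ of measurable predictors $h:\XX\to V$ whose risks $R_i(h)\coloneqq\E_{P_i}[\ell(h(X),Y)]$ are finite. We consider three types of loss:
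\begin{itemize}[leftmargin=12mm]
\item[(S)] $V$ is a separable real Hilbert space and $\ell(a,y)=\norm{a-y}^2$;
\item[(C)] $V=\R$, and $\ell(\cdot,y):\R\to[0,\infty)$ is convex for every $y$ in an arbitrary label space;
\item[(N$_p$)] $V$ is a separable normed space and $\ell(a,y)=\norm{a-y}^p$, where $p\ge1$.
\end{itemize}

\begin{definition}[Oracle \& reduction]\label{def:reduction}
An \emph{oracle} maps $\pi\in\Delta^k$ to a predictor $h\in\HH$ and its risks $R_1(h),\dots,R_k(h)$. It is \emph{exact} if $h$ always solves \eqref{eq:avg}. A \emph{reduction with $T$ calls} adaptively queries $\pi_1,\dots,\pi_T$, receives $h_1,\dots,h_T$, chooses a measurable \emph{aggregator} $f:V^T\to V$, and outputs
\[
\widehat h(x)=f\big(h_1(x),\dots,h_T(x)\big).
\]
It \emph{achieves the factor $\alpha$} if $\max_iR_i(\widehat h)\le\alpha\,\OPT$ for every instance with $k$ groups and every exact oracle.
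\end{definition}

As in boosting, the output need not belong to $\HH$. We state our upper bounds in terms of the observable quantities
\begin{equation}\label{eq:rbar}
r_t\coloneqq\sum_{i=1}^k\pi_t(i)R_i(h_t),\qquad \bar r\coloneqq\max_{t\le T}r_t .
\end{equation}
An exact oracle has $\bar r\le\OPT$. An oracle that solves \eqref{eq:avg} within a factor $c$ has $\bar r\le c\,\OPT$.

\begin{example}[Three instances]\label{ex:three}\hfill
\begin{enumerate}[label={\rm(\alph*)}]
\item \emph{Minimax estimation.} The groups are the parameter values $\theta$ of a statistical experiment, $X$ is the whole sample, and $Y=g(\theta)$ is the estimand. The class $\HH$ contains all estimators with finite risks. Under (S), the posterior mean is an exact oracle.
\item \emph{Worst-group regression.} The groups are $k$ data sets and the oracle is weighted least squares over $\HH$. If each group is a single point, \eqref{eq:minimax} is Chebyshev regression.
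\item \emph{Binary boosting.} Each group is a point with a label in $\{-1,1\}$, and a weak learner returns a classifier whose correlation with the labels under $\pi$ is at least $\gamma$. Multiplying this classifier by $\gamma$ gives an oracle for the squared loss with $\bar r\le1-\gamma^2$.
\end{enumerate}
\end{example}

\section{The Reweighting Algorithm}\label{sec:alg}

Algorithm~\ref{alg} moves weight towards the groups whose risk is above average. No single step size suits risks of unknown magnitude, so it integrates over all step sizes $\eta\in[0,1]$. The update is known: it is the product form of the second-order experts algorithm of Koolen and van Erven \cite{koolen}, applied here to normalized risks. For each group it is also a universal portfolio with two assets \cite{cover}.

\begin{algorithm}[ht]
\caption{Choice of the weights}\label{alg}
\KwIn{An oracle and a number of calls $T$.}
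\KwOut{Predictors $h_1,\dots,h_T$.}
Set $W_0(i,\eta)=1$ for all $i\in[k]$ and $\eta\in[0,1]$\;
\For{$t=1,\dots,T$}{
let $\pi_t(i)$ be proportional to $\int_0^1\eta\,W_{t-1}(i,\eta)\,d\eta$\;
call the oracle at $\pi_t$ to obtain $h_t$, and compute $r_t$ from \eqref{eq:rbar}\;
set $u_t(i)=R_i(h_t)/r_t$, or $u_t(i)=1$ if $r_t=0$\;
set $W_t(i,\eta)=W_{t-1}(i,\eta)\,\big(1-\eta+\eta\,u_t(i)\big)$\;
}
\end{algorithm}

Each $W_t(i,\cdot)$ is a polynomial of degree at most $t$, so a round costs $O(kT)$ arithmetic operations besides the call. Since $W_t(i,\cdot)$ is positive on $[0,1)$, every $\pi_t$ has full support. Hence $R_i(h_t)=u_t(i)\,r_t$ holds also when $r_t=0$. From now on we write
\[
K\coloneqq k(T+1).
\]

\begin{lemma}[Product bound]\label{lem:product}
For every oracle, every $i\in[k]$ and every $\eta\in[0,1]$,
\begin{equation}\label{eq:product}
\prod_{t=1}^T\big(1-\eta+\eta\,u_t(i)\big)\le K .
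\end{equation}
\end{lemma}

A regret analysis would now linearize the logarithm of \eqref{eq:product}, and this is the step that introduces the width. We pass to the dual of \eqref{eq:product} instead.

\begin{definition}[Admissible reweightings]
The set of admissible reweightings of the rounds is
\[
\QQ\coloneqq\Big\{q\in(0,\infty)^T:\ \avg q_t\le1,\quad \prod_{t=1}^Tq_t\ge\frac1K\Big\}.
\]
\end{definition}

This is an empirical likelihood ball \cite{owen} around the uniform weights, in which some mass may be discarded. It depends only on $k$ and $T$.

\begin{proposition}[A good reweighting for every group]\label{prop:reweight}
For every oracle and every $i\in[k]$ there is $q\in\QQ$ such that
\[
\avg q_t\,R_i(h_t)\le\bar r .
\]
\end{proposition}

The proof uses the duality between log-optimal betting and Kullback--Leibler projection onto a mean constraint, which is familiar from bandit theory \cite{honda,agrawal}.

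\section{Robust Aggregation}\label{sec:agg}

If the reweighting in Proposition~\ref{prop:reweight} were the same for all groups, a weighted average of the predictors would suffice. As it is not, we look for an aggregator $A$ and a factor $\alpha$ such that
\begin{equation}\label{eq:robust}
\ell\big(A(z),y\big)\le\alpha\cdot\avg q_t\,\ell(z_t,y)\qquad\text{for all }z\in V^T,\text{ all labels }y,\text{ and all }q\in\QQ .
\end{equation}
This inequality is pointwise and linear in the losses, so it can be integrated against any $P_i$.

\subsection{Optimal aggregators}
For $J\ge1$ define
\[
\alpha_2(J,T)\coloneqq J^{2/T},\qquad \alpha_1(J,T)\coloneqq\frac1{1-\sqrt{1-J^{-2/T}}}.
\]

\begin{lemma}[Aggregation for the squared loss]\label{lem:hilbert}
Under {\rm(S)}, let $\alpha=\alpha_2(K,T)$. The problem
\begin{equation}\label{eq:psi}
\min_{a\in V}\ \Psi(a;z),\qquad \Psi(a;z)\coloneqq\sup_{y\in V,\ q\in\QQ}\Big\{\norm{a-y}^2-\alpha\cdot\avg q_t\norm{z_t-y}^2\Big\},
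\end{equation}
has a unique solution $A(z)$. The map $A$ is continuous and satisfies \eqref{eq:robust}.
\end{lemma}

\begin{lemma}[Aggregation for convex losses]\label{lem:convex}
There is a Borel map $A:\R^T\to\R$, depending only on $k$ and $T$, that satisfies \eqref{eq:robust} with $\alpha=\alpha_1(K,T)$ for all losses of type {\rm(C)} simultaneously.
\end{lemma}

Both proofs rest on the fact that any two elements of $\QQ$ overlap substantially, as in Le Cam's two-point method \cite{lecam}. We pass from pairs to the whole of $\QQ$ by Helly's theorem on the line, and by the argument behind Kirszbraun's theorem \cite{kirszbraun} in a Hilbert space. Combining the lemmas with Proposition~\ref{prop:reweight} gives our main result.

\begin{theorem}[Width-free reduction]\label{thm:main}
Run Algorithm~\ref{alg} with any oracle and any $T\ge1$, and let $\widehat h(x)=A(h_1(x),\dots,h_T(x))$.
\begin{enumerate}
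\item Under {\rm(S)}, with $A$ from Lemma~\ref{lem:hilbert},
\[
\max_{i\le k}R_i(\widehat h)\le\big(k(T+1)\big)^{2/T}\,\bar r .
\]
\item Under {\rm(C)}, with $A$ from Lemma~\ref{lem:convex}, $\ \max_{i\le k}R_i(\widehat h)\le\alpha_1\big(k(T+1),T\big)\,\bar r$.
\end{enumerate}
In particular, for $\varepsilon\in(0,1]$ the factor $1+\varepsilon$ is achieved with $O(\varepsilon^{-1}\log(k/\varepsilon))$ calls under {\rm(S)} and with $O(\varepsilon^{-2}\log(k/\varepsilon))$ calls under {\rm(C)}.
\end{theorem}

\begin{remark}[Relation to AdaBoost]
In Example~\ref{ex:three}(c), the sign of $\widehat h$ is correct wherever its squared error is below $1$. By Theorem~\ref{thm:main}(i), this happens at all $k$ points once $k(T+1)(1-\gamma^2)^{T/2}<1$. Up to the factor $T+1$, this is the training error bound of AdaBoost \cite{adaboost}. The theorem thus extends that bound to unbounded and vector-valued regression with the same exponent.
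\end{remark}

\begin{remark}[Estimated risks]
Algorithm~\ref{alg} may be run on upper estimates of the risks $R_i(h_t)$. Proposition~\ref{prop:reweight} and Theorem~\ref{thm:main} then hold with $\bar r$ computed from the estimates. Relative errors in the risks therefore do not accumulate over the rounds.
\end{remark}

\subsection{Trimmed means}
We do not claim that \eqref{eq:psi} can be solved in polynomial time in high dimension. A much simpler aggregator loses only a constant factor in the number of calls, and it works in every normed space.

\begin{definition}[Trimmed mean]\label{def:tm}
Let $m\ge1$ be an integer and $z\in V^T$.
\begin{enumerate}
\item If $V=\R$, put $\kappa=2$. Let $\TM_m(z)$ be the average of the entries that remain after the $m$ smallest and the $m$ largest are deleted.
\item Otherwise put $\kappa=13$. Among the closed balls that are centered at some $z_t$ and contain more than $T/2$ of the entries, take a smallest one. Let $\TM_m(z)$ be the average of the $T-m$ entries nearest to its center. Ties are broken by index.
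\end{enumerate}
\end{definition}

The next two lemmas replace \eqref{eq:robust} and Proposition~\ref{prop:reweight}. The first says that the trimmed mean may ignore any $m$ rounds. The second says how many rounds a group needs to ignore.

\begin{lemma}[Ignoring $m$ rounds]\label{lem:tm}
Let $T>\kappa m$, and let $S\subset[T]$ have $T-m$ elements. For all $z\in V^T$ and $y\in V$,
\[
\norm{\TM_m(z)-y}\le\frac1{T-\kappa m}\sum_{t\in S}\norm{z_t-y}.
\]
If $V=\R$, the same holds with $|\cdot-y|$ replaced by any nonnegative convex function.
\end{lemma}

\begin{lemma}[Trimmed regret]\label{lem:regret}
Let $u_1,\dots,u_T\ge0$ satisfy $\prod_t(1-\eta+\eta u_t)\le K$ for all $\eta\in[0,1]$. Let $m<T$, and let $S$ index the $T-m$ smallest $u_t$. Then $\sum_{t\in S}u_t^{1/p}\le T$ in each of the following cases:
\begin{enumerate}
\item $p>1$ and $m\ge(\log K)/(p-1)$;
\item $p=1$, $T\ge36\log K$ and $m\ge2\sqrt{T\log K}$.
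\end{enumerate}
\end{lemma}

\begin{theorem}[Reduction with a trimmed mean]\label{thm:trim}
Run Algorithm~\ref{alg} with any oracle. Let $m$ satisfy the condition of Lemma~\ref{lem:regret} and $T>\kappa m$, and let $\widehat h(x)=\TM_m(h_1(x),\dots,h_T(x))$. Under {\rm(N$_p$)}, and also under {\rm(C)} with $p=1$,
\[
\max_{i\le k}R_i(\widehat h)\le\Big(\frac T{T-\kappa m}\Big)^p\,\bar r .
\]
For $\varepsilon\in(0,1]$, the factor $1+\varepsilon$ is thus achieved with $O_p(\varepsilon^{-1}\log(k/\varepsilon))$ calls if $p>1$, and with $O(\varepsilon^{-2}\log(k/\varepsilon))$ calls if $p=1$.
\end{theorem}

For the squared loss on the line, one deletes $\lceil\log K\rceil$ predictions on each side. For large $T$ the resulting factor is about $1+4(\log K)/T$, against $1+2(\log K)/T$ in Theorem~\ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}

Each result in this section exhibits an instance on which \emph{every} choice of $T$ oracle answers fails. The bounds therefore also apply to randomized reductions and to reductions that know the instance.

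\subsection{The leading constant}
The \emph{dimension} of a family $\FF$ of functions $\R^T\to\R$ is the VC dimension of the sets $\{f>0\}$, $f\in\FF$. A single aggregator, such as each of those in Section~\ref{sec:agg}, has dimension $0$. Weighted averages and weighted medians have dimension $O(T)$, and a family described by $B$ bits has dimension at most $B$. The next theorem adapts Freund's lower bound for binary boosting \cite{freund} through Example~\ref{ex:three}(c); see \cite{alon} for the role of the aggregation rule in that setting.

\begin{theorem}[Sharp lower bound]\label{thm:sharp}
Let $\ell(a,y)=|a-y|^p$ on $\R$ with $p\in\{1,2\}$. Let $T\ge2$ be even, let $\FF$ have dimension at most $D$, and suppose that
\[
K_0\coloneqq\frac k{30\,T^{3/2}(D+\log k)}\ge1 .
\]
There are an instance with $k$ groups and an exact oracle such that $\OPT\le1/\alpha_p(K_0,T)$, while every $f\in\FF$ applied to any $T$ answers has worst-case risk at least $1$.
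\end{theorem}

\begin{corollary}[Oracle complexity]\label{cor:complexity}
Let $k\to\infty$ with $|\log\varepsilon|=o(\log k)$, and consider reductions that choose their aggregator from a family of dimension $k^{o(1)}$. The least number of calls that achieves the factor $1+\varepsilon$ on the line is
\[
\frac{(2+o(1))\log k}{\log(1+\varepsilon)}\quad\text{for the squared loss},\qquad
\frac{(2+o(1))\log k}{\log\big(1+\frac{\varepsilon^2}{1+2\varepsilon}\big)}\quad\text{for the absolute loss}.
\]
\end{corollary}

\subsection{Unrestricted aggregators}
An aggregator of large dimension can memorize the groups in Theorem~\ref{thm:sharp}. For $p>1$, a different instance shows that this freedom saves at most a constant factor.

\begin{theorem}[Lower bound for all aggregators]\label{thm:cover}
Let $\ell(a,y)=|a-y|^p$ on $\R$ with $p\ge1$, and let $\varepsilon\in(0,1/2]$. Every reduction that achieves the factor $1+\varepsilon$ makes at least
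\[
\Big\lfloor\frac1{2\varepsilon}\Big\rfloor\cdot\big\lfloor\log_2(1+2\varepsilon k)\big\rfloor
\]
calls. Consequently, for fixed $p>1$ and $k\ge\varepsilon^{-2}$, the optimal number of calls is $\Theta(\varepsilon^{-1}\log k)$.
\end{theorem}

The risks in this instance are at most $2\,\OPT$. Thus unbounded risks cost no more calls, up to a constant, than bounded ones. The last result explains why we need a nonlinear aggregator and some structure in the loss.

\begin{proposition}[Two obstructions]\label{prop:obstruction}\hfill
\begin{enumerate}
\item For the squared loss, a reduction whose aggregator is a weighted average cannot achieve a factor below $k/T^2$.
\item For the linear loss $\ell(a,y)=\langle a,y\rangle$ with predictions $a\in\Delta^{2k}$ and labels $y\in\{0,1\}^{2k}$, no reduction with $T\ge2$ calls achieves a factor below $k/T$.
\end{enumerate}
\end{proposition}

\begin{remark}[Scope]
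The lower bounds use finite, nonconvex classes. They settle the complexity of reductions that work for every class, and do not exclude faster methods that exploit convexity of $\HH$ or the form of a posterior mean. For the absolute loss, we prove the order $\varepsilon^{-2}\log k$ to be optimal only under a bound on the dimension of the aggregators.
\end{remark}

\section{Minimax Estimation}\label{sec:bayes}

We return to Example~\ref{ex:three}(a) under the loss (S). Let $(P_\theta)_{\theta\in\Theta}$ be the experiment, $\OPT$ its minimax risk, and $\mathcal B(\pi)\le\OPT$ the Bayes risk of a prior $\pi$. With the posterior mean as oracle we have $r_t=\mathcal B(\pi_t)$. The number $\bar r$ is then the Bayes risk of one of the queried priors, which we call $\widehat\pi$.

\begin{corollary}[Minimax estimators \& least favorable priors]\label{cor:bayes}
Let $\varepsilon\in(0,1]$.
\begin{enumerate}
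\item If $|\Theta|=k$, then $T=O(\varepsilon^{-1}\log(k/\varepsilon))$ Bayes estimators yield $\widehat h$ and $\widehat\pi$ with
\[
\OPT\le\max_{\theta\in\Theta}R_\theta(\widehat h)\le(1+\varepsilon)\,\mathcal B(\widehat\pi)\le(1+\varepsilon)\,\OPT .
\]
If $g$ is real-valued and the table $P_\theta(x)$ is finite with $N$ nonzero entries, the whole computation takes $O(T(N+kT))$ arithmetic operations.

\item Let $\Theta$ lie in the unit ball of $\R^d$, let $g$ be $1$-Lipschitz, and let $\theta\mapsto P_\theta$ be $\Lambda$-Lipschitz in total variation. Given $0<r_0\le\OPT$, an estimator with worst-case risk at most $(1+2\varepsilon)\OPT$ is obtained from
\[
O\Big(\frac d\varepsilon\log\frac{12(\Lambda+1)}{\varepsilon r_0}\Big)
\]
Bayes estimators with finitely supported priors.
\end{enumerate}
\end{corollary}

For $n$ independent observations from a fixed smooth parametric model, with $g(\theta)=\theta$, we have $\Lambda=O(n)$ and may take $r_0$ of order $1/n$. The number of Bayes estimators is then $O(\varepsilon^{-1}d\log(n/\varepsilon))$. An additive guarantee of order $T^{-1/2}$ certifies the same accuracy only when $T$ is of order $n^2/\varepsilon^2$. Part (ii) counts oracle calls only: the risks are evaluated on a net whose size is exponential in $d$.

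\section{Technical Proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:alg} (reweighting)}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Let $\Phi_t=\sum_i\int_0^1W_t(i,\eta)\,d\eta$. By the choice of $\pi_t$ and the identity $\sum_i\pi_t(i)u_t(i)=1$,
\[
\Phi_t-\Phi_{t-1}=\sum_{i=1}^k\big(u_t(i)-1\big)\int_0^1\eta\,W_{t-1}(i,\eta)\,d\eta=0 .
\]
Hence $\Phi_T=k$, and $\int_0^1W_T(i,\eta)\,d\eta\le k$ for every $i$. We compare the maximum with the integral as in \cite{cover}. Expanding the product gives $W_T(i,\eta)=\sum_{j=0}^Tc_j\eta^j(1-\eta)^{T-j}$ with $c_j\ge0$, and
\[
\eta^j(1-\eta)^{T-j}\le\binom Tj^{-1}=(T+1)\int_0^1s^j(1-s)^{T-j}\,ds .
\]
Therefore $W_T(i,\eta)\le(T+1)\int_0^1W_T(i,s)\,ds\le K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reweight}]
Write $u_t=u_t(i)$, and let $\eta^*$ maximize $W_T(i,\cdot)$ on $[0,1]$. The maximum is at least $W_T(i,0)=1$, so every factor is positive at $\eta^*$. Put $q_t=1/(1-\eta^*+\eta^*u_t)$. Lemma~\ref{lem:product} gives $\prod_tq_t\ge1/K$.

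For each $\eta\in[0,1]$, the derivative of $\log W_T(i,\cdot)$ at $\eta^*$ in the direction $\eta-\eta^*$ is nonpositive. That is,
\[
0\ge\sum_{t=1}^Tq_t(u_t-1)(\eta-\eta^*)=\sum_{t=1}^T\big(q_t(1-\eta+\eta u_t)-1\big).
\]
The choice $\eta=0$ gives $\sum_tq_t\le T$, so $q\in\QQ$. The choice $\eta=1$ gives $\sum_tq_tu_t\le T$. The claim follows because $R_i(h_t)=u_tr_t\le u_t\bar r$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:agg} (aggregation)}

\begin{proof}[Proof of Lemma~\ref{lem:hilbert}]
We use the following form of the variance identity. If $w_j\ge0$ and $w=\sum_jw_j>0$, then for every $v\in V$,
\begin{equation}\label{eq:variance}
\sum_jw_j\norm{v-y_j}^2\ge\frac1{2w}\sum_{j,l}w_jw_l\norm{y_j-y_l}^2,
\end{equation}
with equality when $v=\sum_jw_jy_j/w$.

\emph{Finitely many constraints.}
Fix $z\in V^T$ and pairs $(y_j,q^j)\in V\times\QQ$ for $j\in[n]$. Put $b_j=\frac\alpha T\sum_tq^j_t\norm{z_t-y_j}^2$. Let $a$ minimize $\max_j(\norm{a-y_j}^2-b_j)$ over the span of the $y_j$, and let $\mu$ be the minimal value. At $a$, zero is a convex combination of the gradients of the active terms. Hence $a=\sum_j\lambda_jy_j$ for some $\lambda\in\Delta^n$ supported on the active indices. By the equality case of \eqref{eq:variance},
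\begin{equation}\label{eq:mu}
\mu=\sum_j\lambda_j\big(\norm{a-y_j}^2-b_j\big)=\frac12\sum_{j,l}\lambda_j\lambda_l\norm{y_j-y_l}^2-\sum_j\lambda_jb_j .
\end{equation}
Let $\bar q_t=\sum_j\lambda_jq^j_t$. For each $t$, apply \eqref{eq:variance} with $w_j=\lambda_jq_t^j$ and $v=z_t$. Averaging over $t$ yields
\begin{equation}\label{eq:pairs}
\sum_j\lambda_jb_j\ge\frac\alpha2\sum_{j,l}\lambda_j\lambda_l\norm{y_j-y_l}^2\cdot\avg\frac{q^j_tq^l_t}{\bar q_t}.
\end{equation}
The numbers $\bar q_t$ have arithmetic mean at most $1$, so their product is at most $1$. The inequality of arithmetic and geometric means now gives
\[
\avg\frac{q^j_tq^l_t}{\bar q_t}\ge\Big(\frac{\prod_tq_t^j\,\prod_tq_t^l}{\prod_t\bar q_t}\Big)^{1/T}\ge K^{-2/T}=\frac1\alpha .
\]
Together with \eqref{eq:mu} and \eqref{eq:pairs}, this shows that $\mu\le0$.

\emph{All constraints.}
Each pair $(y,q)$ defines the closed ball $\{a:\norm{a-y}^2\le\frac\alpha T\sum_tq_t\norm{z_t-y}^2\}$. We have shown that any finitely many of these balls intersect. They are weakly compact, so all of them have a common point. Thus $\inf_a\Psi(a;z)\le0$.

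\emph{Uniqueness and continuity.}
Every $q\in\QQ$ has $\frac1T\sum_tq_t\ge K^{-1/T}$. The coefficient of $\norm y^2$ in \eqref{eq:psi} is therefore at most $1-K^{1/T}<0$. When $(a,z)$ ranges over a bounded set, the supremum may consequently be restricted to a fixed bounded set of $y$. So $\Psi$ is finite, and Lipschitz on bounded sets. Moreover, $\Psi(a;z)-\norm a^2$ is a supremum of affine functions of $a$. Hence $\Psi(\cdot\,;z)$ is strongly convex and has a unique minimizer $A(z)$.

The inequality $\Psi(A(z);z)\le0$ is \eqref{eq:robust}. With $y=0$ and $q\equiv1$, it also shows that $A$ is bounded on bounded sets. Finally, strong convexity and the optimality of $A(z')$ give
\[
\norm{A(z')-A(z)}^2\le\big[\Psi(A(z');z)-\Psi(A(z');z')\big]+\big[\Psi(A(z);z')-\Psi(A(z);z)\big],
\]
and the right side tends to zero as $z'\to z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $\alpha=\alpha_1(K,T)$. For $q,q'\in\QQ$ put $w_t=\min(q_t,q'_t)$ and $\omega=\frac1T\sum_tw_t\in(0,1]$. The numbers $\max(q_t,q'_t)$ have mean at most $2-\omega$. By the inequality of arithmetic and geometric means and the Cauchy--Schwarz inequality,
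\[
K^{-1/T}\le\avg\sqrt{q_tq'_t}\le\sqrt{\omega(2-\omega)} .
\]
Thus $(1-\omega)^2\le1-K^{-2/T}$, that is, $\omega\ge1/\alpha$.

Fix $z\in\R^T$. For a convex function $\varphi:\R\to[0,\infty)$ and $q\in\QQ$, consider the compact interval
\[
I(\varphi,q)=\Big\{a\in[\min_tz_t,\max_tz_t]:\ \varphi(a)\le\alpha\cdot\avg q_t\varphi(z_t)\Big\}.
\]
Given $(\varphi,q)$ and $(\varphi',q')$, let $a=\sum_tw_tz_t/(T\omega)$. Jensen's inequality gives
\[
\varphi(a)\le\frac1{T\omega}\sum_tw_t\varphi(z_t)\le\frac\alpha T\sum_tq_t\varphi(z_t),
\]
and likewise for $(\varphi',q')$. So the intervals intersect pairwise, and hence have a common point. Let $A(z)$ be their smallest common point.

All the defining conditions are closed in $(a,z)$. If $z^n\to z$, then the sequence $A(z^n)$ is bounded and each of its limit points is a common point for $z$. Thus $A$ is lower semicontinuous, and in particular Borel.
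\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and take $q$ from Proposition~\ref{prop:reweight}. Apply \eqref{eq:robust} with $z_t=h_t(X)$ and $y=Y$, and take the expectation under $P_i$. This gives $R_i(\widehat h)\le\frac\alpha T\sum_tq_tR_i(h_t)\le\alpha\bar r$. The bounds on the number of calls follow from the equivalences
\begin{equation}\label{eq:invert}
\begin{aligned}
\alpha_2(J,T)\le1+\varepsilon\ &\iff\ \tfrac2T\log J\le\log(1+\varepsilon),\\
\alpha_1(J,T)\le1+\varepsilon\ &\iff\ \tfrac2T\log J\le\log\big(1+\tfrac{\varepsilon^2}{1+2\varepsilon}\big),
\end{aligned}
\end{equation}
applied with $J=k(T+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tm}]
\emph{The line.}
Let $\varphi\ge0$ be convex. On a finite list of reals, $\varphi$ is largest at the smallest or the largest entry. Removing such an entry $m$ times, we remove $m$ largest values of $\varphi$ and none of the $T-2m$ middle entries. The sum of $\varphi$ over the middle entries is therefore at most the sum of the $T-m$ smallest values $\varphi(z_t)$, which is at most $\sum_{t\in S}\varphi(z_t)$. Jensen's inequality completes this case.

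\emph{Normed spaces.}
Let $c$ be the center in Definition~\ref{def:tm}(ii), and put $\Sigma=\sum_{t\in S}\norm{z_t-y}$. Let $d$ be the least radius of a closed ball around $y$ that contains more than $T/2$ entries. The ball of radius $2d$ around any one of these entries contains all of them, so the chosen ball around $c$ has radius at most $2d$. Two balls that each contain a majority of the entries intersect, and so $\norm{c-y}\le3d$. At least $T/2$ entries are at distance at least $d$ from $y$, and at least $T/2-m$ of them are indexed by $S$. Hence $d\le2\Sigma/(T-2m)$.

Let $I$ index the $T-m$ retained entries. Then $|I\setminus S|=|S\setminus I|\le m$. For $t\in I\setminus S$ and $s\in S\setminus I$,
\[
\norm{z_t-y}\le\norm{z_t-c}+3d\le\norm{z_s-c}+3d\le\norm{z_s-y}+6d .
\]
Matching $I\setminus S$ with $S\setminus I$, we obtain
\[
\norm{\TM_m(z)-y}\le\frac{\Sigma+6md}{T-m}\le\frac{T+10m}{(T-m)(T-2m)}\,\Sigma\le\frac{\Sigma}{T-13m}.
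\]
The last step uses $(T+10m)(T-13m)\le(T-m)(T-2m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $M=\max_{t\in S}u_t$, so that $u_t\ge M$ for the $m$ indices outside $S$. If $M\le1$ the claim is immediate, so assume $M>1$.

\emph{Case {\rm(i)}.}
Put $\nu=1-1/p$ and $\eta=(M^\nu-1)/(M-1)$. The mean value theorem gives $\nu M^{-1/p}\le\eta\le\nu<1$. The function $u\mapsto u^\nu-(1-\eta+\eta u)$ is concave and vanishes at $1$ and at $M$. It is therefore nonpositive on $[0,1]$ and nonnegative on $[1,M]$. For $u>0$ it has the same sign as the derivative of
\[
\psi(u)=\log(1-\eta+\eta u)-p\eta\,(u^{1/p}-1).
\]
Since $\psi(1)=0$, we have $\psi\ge0$ on $[0,M]$. For $t\notin S$ we have $1-\eta+\eta u_t\ge M^\nu$. Taking logarithms in the hypothesis yields
\[
p\eta\sum_{t\in S}(u_t^{1/p}-1)+m\nu\log M\le\log K\le m(p-1)=mp\nu .
\]
With $v=M^{1/p}$, this reads $\sum_{t\in S}(u_t^{1/p}-1)\le m(\nu/\eta)(1-\log v)$. If the right side is positive, it is at most $mv(1-\log v)\le m$, because $\nu/\eta\le v$. In either case $\sum_{t\in S}u_t^{1/p}\le(T-m)+m=T$.

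\emph{Case {\rm(ii)}.}
Put $\eta=\sqrt{(\log K)/T}\le1/6$, so that $\log K=\eta^2T$ and $m\ge2\eta T$. Let $x=\eta(M-1)$. We use the inequality $\log(1+s)\ge s-s^2$, valid for $s\ge-1/2$. If $x\ge1$, then
\[
\eta^2T\ge m\log2+T\log(1-\eta)\ge\eta T\,(2\log2-1-\eta),
\]
which is false for $\eta\le1/6$. Hence $x<1$, and $\log(1+x)\ge x/2$.

Let $U=\sum_{t\in S}u_t$. Since $(u-1)^2\le1+(M-1)u$ on $[0,M]$,
\begin{align*}
\eta^2T\ge\sum_{t=1}^T\log\big(1+\eta(u_t-1)\big)
&\ge\eta(U-T+m)-\eta^2\big(T+(M-1)U\big)+\frac{mx}2\\
&\ge\eta(1-x)(U-T)+\eta^2T ,
\end{align*}
where the last step uses $m\ge2\eta T$ twice. Therefore $U\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trim}]
Fix $i$, and let $S$ index the $T-m$ smallest $u_t(i)$. Under (N$_p$), Lemma~\ref{lem:tm} and Minkowski's inequality in $L^p(P_i)$ give
\[
R_i(\widehat h)^{1/p}\le\frac1{T-\kappa m}\sum_{t\in S}R_i(h_t)^{1/p}\le\frac{\bar r^{\,1/p}}{T-\kappa m}\sum_{t\in S}u_t(i)^{1/p}.
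\]
Under (C), the same inequalities with $p=1$ follow from the last assertion of Lemma~\ref{lem:tm}. The last sum is at most $T$ by Lemmas~\ref{lem:product} and~\ref{lem:regret}.

By Bernoulli's inequality, the factor is at most $1+\varepsilon$ once $T\ge p\kappa m(1+1/\varepsilon)$. Taking the smallest admissible $m$ gives the stated numbers of calls.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower} (lower bounds)}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The assumptions imply $T\le k$ and $K_0\le k$. Put
\[
\gamma=\sqrt{1-K_0^{-2/T}},\qquad\beta=\frac{1-\gamma}2,\qquad N=4kT^2,\qquad n=\lfloor\beta N\rfloor .
\]
Then $4\beta(1-\beta)=K_0^{-2/T}\ge1/k$, so $(1-\beta)N\ge\beta N\ge T^2$. Let $\zeta=\gamma$ if $p=2$, and $\zeta=1$ if $p=1$. The number
\[
r\coloneqq(1-\beta)(1-\zeta)^p+\beta(1+\zeta)^p
\]
equals $1-\gamma^2$ if $p=2$ and $1-\gamma$ if $p=1$. In both cases $r=1/\alpha_p(K_0,T)$.

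\emph{The instance.}
For each $i\in[k]$, draw a uniform sign $y_i$ and a vector $s_i\in\{-1,1\}^N$ that is uniform among those with exactly $n$ negative entries. All draws are independent. Let $P_i$ be the point mass at $(i,y_i)$, and let $\HH=\{g_1,\dots,g_N,g_*\}$, where
\[
g_j(i)=\zeta\,y_is_{ij},\qquad g_*(i)=y_i\,(1-r^{1/p}).
\]
All risks of $g_*$ equal $r$, so $\OPT\le r$. For each $i$, the average of $R_i(g_j)$ over $j\in[N]$ is at most $r$, because $n\le\beta N$. Hence, for every $\pi$, some $g_j$ solves \eqref{eq:avg}. The oracle returns such a $g_j$.

\emph{One aggregator and one list of answers.}
Fix $f\in\FF$ and $(j_1,\dots,j_T)\in[N]^T$, and let $\widehat h=f(g_{j_1},\dots,g_{j_T})$. Say that group $i$ \emph{fails} if $y_i=1$ and $\widehat h(i)\le0$, or if $y_i=-1$ and $\widehat h(i)>0$. A failing group has risk at least $1$.

Choose a set $J\subset[N]$ of exactly $T$ indices that contains $j_1,\dots,j_T$. The value $\widehat h(i)$ is a function of the pattern $\xi=(y_is_{ij})_{j\in J}$. For each pattern $\xi$, exactly one label $y$ leads to failure. If $\xi$ has $T/2$ entries of each sign, then so does $y\xi$. In this case the probability that $y_i=y$ and $(s_{ij})_{j\in J}=y\xi$ equals
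\[
\frac12\cdot\frac{\prod_{l=0}^{T/2-1}(n-l)(N-n-l)}{N(N-1)\cdots(N-T+1)}
\ \ge\ \frac12\big(\beta(1-\beta)\big)^{T/2}\Big(1-\frac1{2T}\Big)^T\ \ge\ \frac{2^{-T}}{4K_0}.
\]
Here we used $n-l\ge\beta N-T/2$ and $N-n-l\ge(1-\beta)N-T/2$. There are $\binom T{T/2}\ge2^T/\sqrt{2T}$ such patterns, and the corresponding events are disjoint. So each group fails with probability at least $1/(4K_0\sqrt{2T})$. By independence, the probability that no group fails is at most
\begin{equation}\label{eq:nofail}
\exp\Big(-\frac k{4K_0\sqrt{2T}}\Big)<\exp\big(-5T(D+\log k)\big).
\end{equation}

\emph{Union bound.}
Failure depends on $f$ only through the trace of $\{f>0\}$ on $\{-\zeta,\zeta\}^T$. By Sauer's lemma \cite{sauer}, a class of VC dimension at most $D$ has at most $(M+1)^D$ traces on a set of $M$ points. There are thus at most $(2^T+1)^D\le e^{TD}$ traces. There are $N^T\le k^{5T}$ lists of answers. By \eqref{eq:nofail}, with positive probability every trace and every list has a failing group. Any such outcome is the required instance.
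\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Let $\tau$ be the denominator in the claimed formula, and put $T^*=2(\log k)/\tau$. The assumption on $\varepsilon$ gives $T^*\to\infty$ and $T^*=k^{o(1)}$. Fix $\delta\in(0,1)$.

For $T=\lceil(1+\delta)T^*\rceil$ we have $\log K=(1+o(1))\log k$. Hence $\frac2T\log K\le\tau$ for large $k$, and Theorem~\ref{thm:main} with \eqref{eq:invert} gives the upper bound.

Conversely, take a reduction with at most $(1-\delta)T^*$ calls. Add ignored calls until their number $T$ is the least even integer exceeding $(1-\delta)T^*$. This does not change the dimension of the aggregators. Now $\log K_0=(1-o(1))\log k$, so $\frac2T\log K_0>\tau$ for large $k$. By \eqref{eq:invert} and Theorem~\ref{thm:sharp}, the reduction does not achieve the factor $1+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
We use disjoint copies of the standard integrality gap instance for set cover \cite[Chapter~13]{vazirani}. Let $B=\lfloor1/(2\varepsilon)\rfloor$ and $b=\lfloor\log_2(1+2\varepsilon k)\rfloor$. We may assume $b\ge1$. The groups are the pairs $(c,v)$ with $c\in[B]$ and $v\in\mathbb F_2^b\setminus\{0\}$. Their number is $B(2^b-1)\le k$, and we repeat groups to obtain exactly $k$.

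In group $(c,v)$, the label $Y$ is a uniform sign and $X=(c,v,Y)$. The class $\HH$ consists of the predictors
\[
g_{c',w}(c,v,y)=\begin{cases}y&\text{if }c=c'\text{ and }\langle w,v\rangle=1,\\0&\text{otherwise,}\end{cases}
\qquad c'\in[B],\ w\in\mathbb F_2^b,
\]
and of $g_*(c,v,y)=y(1-r^{1/p})$, where $r=1-1/(2B)\le1-\varepsilon$. All risks of $g_*$ equal $r$, so $(1+\varepsilon)\OPT<1$.

For every group, the risk of $g_{c',w}$ averaged over all $(c',w)$ equals $r$, while the predictors with $w=0$ have risk $1>r$. Hence, for every $\pi$, some $g_{c',w}$ has average risk strictly below $r$. An exact oracle thus never returns $g_*$.

Suppose that $T<Bb$. For some $c$, fewer than $b$ of the answers have the form $g_{c,w}$. Some $v\ne0$ is orthogonal to all the corresponding vectors $w$. On the group $(c,v)$, all $T$ answers vanish, so $\widehat h$ equals a constant $a$ there. Its risk is $(|a-1|^p+|a+1|^p)/2\ge1>(1+\varepsilon)\OPT$.

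Finally, if $k\ge\varepsilon^{-2}$, then $b\ge\frac12\log_2k$ and $\log(k/\varepsilon)\le\frac32\log k$. Theorem~\ref{thm:trim} gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
(i) Let $P_i$ be the point mass at $(i,0)$. Let $\HH$ consist of $g_j(i)=\sqrt k\,\mathbf 1\{i=j\}$ for $j\in[k]$ and of $g_*\equiv1$, so that $\OPT=1$. An exact oracle may return a $g_j$ with least $\pi(j)$, since its average risk is $k\pi(j)\le1$. A weighted average of $T$ answers puts total weight at least $1/T$ on some $g_j$. Its risk on group $j$ is at least $k/T^2$.

(ii) In every group, let $X=\sigma$ be a uniformly random injection $[k]\to[2k]$. In group $i$, the label $Y$ equals $0$ on the coordinates in $\sigma([k]\setminus\{i\})$ and $1$ elsewhere. Let $g_j(\sigma)$ be the unit vector at $\sigma(j)$, let $g_*=\frac1k\sum_jg_j$, and let $\HH=\{g_1,\dots,g_k,g_*\}$. Then $R_i(g_j)=\mathbf 1\{i=j\}$ and $\OPT=1/k$. An exact oracle may again return a $g_j$ with least $\pi(j)$.

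Let $S$ be the set of returned indices, so that $\widehat h$ depends only on the restriction $\sigma|_S$. Draw the group uniformly from $S$ and condition on $\sigma|_S$. Each coordinate of $Y$ in $\sigma(S)$ has conditional mean $1/|S|\ge1/T$. Every other coordinate has conditional mean $k/(2k-|S|)\ge1/2$. Hence some group has risk at least $1/T$.
\end{proof}

\subsection{Proof of Section~\ref{sec:bayes} (minimax estimation)}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
(i) The inequalities follow from Theorem~\ref{thm:trim} with $p=2$ and from $\bar r=\mathcal B(\widehat\pi)\le\OPT$. In each round, the posterior means and the $k$ risks take $O(N)$ operations, and the weights take $O(kT)$. At most $N$ sample points have positive probability. The trimmed mean at each of them takes $O(T)$ operations by linear-time selection.

(ii) The closed convex hull $G$ of $g(\Theta)$ has diameter at most $2$, so $\OPT\le4$. Put $\delta=\varepsilon r_0/(4\Lambda+4)\le\varepsilon$, and take a $\delta$-net $\Theta_0\subset\Theta$ with at most $(3/\delta)^d$ points. Apply (i) to $\Theta_0$, which takes $O(\varepsilon^{-1}d\log(3/\delta))$ calls. Posterior means take values in $G$, and so does their trimmed mean $\widehat h$.

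Let $\theta\in\Theta$, and let $\theta'\in\Theta_0$ be within distance $\delta$ of it. Replacing $g(\theta)$ by $g(\theta')$ changes the loss of $\widehat h$ by at most $4\delta$. Since the loss lies in $[0,4]$, replacing $P_\theta$ by $P_{\theta'}$ changes its expectation by at most $4\Lambda\delta$. Therefore
\[
R_\theta(\widehat h)\le R_{\theta'}(\widehat h)+\varepsilon r_0\le(1+\varepsilon)\,\mathcal B(\widehat\pi)+\varepsilon r_0\le(1+2\varepsilon)\,\OPT.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{agrawal} S.~Agrawal, W.~M. Koolen, and S.~Juneja, \emph{Optimal best-arm identification methods for tail-risk measures}, NeurIPS, 2021.

\bibitem{alon} N.~Alon, A.~Gonen, E.~Hazan, and S.~Moran, \emph{Boosting simple learners}, STOC, 2021.

\bibitem{aradillas} A.~Aradillas Fern\'andez, J.~Blanchet, J.~L. Montiel Olea, C.~Qiu, J.~Stoye, and L.~Tan, \emph{Epsilon-minimax solutions of statistical decision problems}, preprint, 2025.

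\bibitem{chen} R.~S. Chen, B.~Lucier, Y.~Singer, and V.~Syrgkanis, \emph{Robust optimization for non-convex objectives}, NeurIPS, 2017.

\bibitem{christiano} P.~Christiano, J.~A. Kelner, A.~M\k{a}dry, D.~A. Spielman, and S.-H. Teng, \emph{Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs}, STOC, 2011.

\bibitem{clarkson} K.~L. Clarkson, \emph{Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm}, ACM Trans. Algorithms, 6 (2010).

\bibitem{cover} T.~M. Cover and E.~Ordentlich, \emph{Universal portfolios with side information}, IEEE Trans. Inform. Theory, 42 (1996).

\bibitem{diana} E.~Diana, W.~Gill, M.~Kearns, K.~Kenthapadi, and A.~Roth, \emph{Minimax group fairness: algorithms and experiments}, AIES, 2021.

\bibitem{ene} A.~Ene and A.~Vladu, \emph{Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares}, ICML, 2019.

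\bibitem{freund} Y.~Freund, \emph{Boosting a weak learning algorithm by majority}, Inform. and Comput., 121 (1995).

\bibitem{adaboost} Y.~Freund and R.~E. Schapire, \emph{A decision-theoretic generalization of on-line learning and an application to boosting}, J. Comput. System Sci., 55 (1997).

\bibitem{gk} M.~D. Grigoriadis and L.~G. Khachiyan, \emph{Coordination complexity of parallel price-directive decomposition}, Math. Oper. Res., 21 (1996).

\bibitem{gupta} K.~Gupta, A.~S. Suggala, A.~Prasad, P.~Netrapalli, and P.~Ravikumar, \emph{Learning minimax estimators via online learning}, arXiv:2006.11430, 2020.

\bibitem{honda} J.~Honda and A.~Takemura, \emph{An asymptotically optimal bandit algorithm for bounded support models}, COLT, 2010.

\bibitem{kegl} B.~K\'egl, \emph{Robust regression by boosting the median}, COLT, 2003.

\bibitem{kempthorne} P.~J. Kempthorne, \emph{Numerical specification of discrete least favorable prior distributions}, SIAM J. Sci. Statist. Comput., 8 (1987).

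\bibitem{kirszbraun} M.~D. Kirszbraun, \emph{\"Uber die zusammenziehende und Lipschitzsche Transformationen}, Fund. Math., 22 (1934).

\bibitem{klein} P.~Klein and N.~E. Young, \emph{On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms}, SIAM J. Comput., 44 (2015).

\bibitem{koolen} W.~M. Koolen and T.~van Erven, \emph{Second-order quantile methods for experts and combinatorial games}, COLT, 2015.

\bibitem{lecam} L.~Le Cam, \emph{Convergence of estimates under dimensionality restrictions}, Ann. Statist., 1 (1973).

\bibitem{manoj} N.~S. Manoj and K.~K. Patel, \emph{Distributionally robust linear regression with block Lewis weights}, preprint, 2025.

\bibitem{montiel} J.~L. Montiel Olea and E.~Zubova, \emph{Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent}, arXiv:2607.05350, 2026.

\bibitem{nelson} W.~Nelson, \emph{Minimax solution of statistical decision problems by iteration}, Ann. Math. Statist., 37 (1966).

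\bibitem{owen} A.~B. Owen, \emph{Empirical Likelihood}, Chapman \& Hall/CRC, 2001.

\bibitem{pst} S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos, \emph{Fast approximation algorithms for fractional packing and covering problems}, Math. Oper. Res., 20 (1995).

\bibitem{sauer} N.~Sauer, \emph{On the density of families of sets}, J. Combin. Theory Ser. A, 13 (1972).

\bibitem{sheriff} M.~R. Sheriff and P.~Mohajerin Esfahani, \emph{Nonlinear distributionally robust optimization}, arXiv:2306.03202, 2023.

\bibitem{vazirani} V.~V. Vazirani, \emph{Approximation Algorithms}, Springer, 2001.

\end{thebibliography}

\end{document}
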